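\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bl}{\bm\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\rm E}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
{\LARGE\bf Variational Characterization of Slow Convergence in the Arimoto Algorithm under a Triangle Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the error $g_N=C-I(\bl^N)$ of the Arimoto algorithm on large or infinite alphabets. We compare it with the loss $\eps_N$ of a static problem, the maximization of $I(\bl)-D(\bl\|\bl^0)/N$. Under a triangle condition on the divergence between output distributions, we bound each of the two sequences by an average of the other, for every $N$. We prove this condition for channels with bounded likelihood ratios, for the scalar peak-limited Gaussian channel, and, uniformly in the block length, for channels whose conditional and optimal output laws are uniformly positive Markov chains. For bounded likelihood ratios, any initial distribution and any $0<\alpha<2$, the error has order $N^{-\alpha}$ if and only if $\eps_N$ has this order. The equivalence fails at $\alpha=2$. We give two applications with uniform initial distribution. On the peak-limited Gaussian channel the error has order exactly $1/N$, and we find the constant when the interior mass points are nondegenerate. On a binary finite-state (POST) channel with any fixed memory strength and small signal amplitude $\rho$, the error per letter has decay exponent $1+\Theta(1/\log(1/\rho))$.
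\end{abstract}

Keywords: channel capacity, Arimoto algorithm, convergence speed, entropy regularization, triangle inequality.

\section{Introduction}
The algorithm of Arimoto \cite{ari} and Blahut \cite{bla} computes the channel capacity $C$ through a sequence of input distributions $\bl^N$. Nakagawa, Takei and Watabe \cite{ntw} asked when this sequence converges slowly, and how slowly. For three inputs they located the cause in a type II index, an unused input that satisfies the Kuhn-Tucker condition with equality. Their method is a Taylor expansion at the fixed point, so it describes the final stage of the iteration on a fixed finite channel. With a continuous input alphabet, or with blocks of growing length, that stage is never reached or is postponed indefinitely.

In this paper, we give a criterion which does not refer to the fixed point. Let $\eps_N$ be the mutual information lost by maximizing $I(\bl)-D(\bl\|\bl^0)/N$ in place of $I(\bl)$; see (\ref{eq:R}) for the exact definition. For uniform $\bl^0$, this loss is large when nearly optimal inputs have much more entropy than optimal ones. We will show that $\eps_N$ and $g_N=C-I(\bl^N)$ bound each other whenever the channel satisfies a triangle condition with some constant $K$ (Theorem \ref{th:main}). The bounds depend only on $K$. We verify the condition for three classes of channels (Theorem \ref{th:tri}). For block channels with positive Markov outputs, this requires a new dimension-free inequality for the divergence.

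It follows that $g_N$ has order $N^{-\alpha}$ exactly when $\eps_N$ does. This holds for $0<\alpha<1+1/(120K^2)$ in general, and for the whole range $0<\alpha<2$ if the likelihood ratios are bounded (Theorem \ref{th:char}). For such channels, every power law slower than $N^{-2}$ is thus characterized.

We then evaluate the speed on two standard channels, starting from the uniform distribution. On the scalar peak-limited Gaussian channel, $g_N$ has order $1/N$ for every amplitude. If the interior mass points are nondegenerate, then $Ng_N\to(1+p)/2$, where $p$ is the optimal probability of the two extreme inputs (Theorem \ref{th:gauss}). On a binary POST channel with a weak signal, every index of every block channel is of type I. Nevertheless, the decay exponent of the error per letter is only slightly larger than $1$ (Theorem \ref{th:post}).

\section{Related works}
For finite channels, Arimoto \cite{ari} proved $g_N=O(1/N)$, and exponential convergence for a unique interior optimum. The Jacobian matrix is studied in \cite{yu}, the type II case in \cite{ntw},\,\cite{nthw},\,\cite{nth}, and the related slowdown in rate-distortion problems in \cite{agm}. Convergence of $\bl^N$ of the $1/N$ order corresponds to $g_N=O(N^{-2})$ \cite{nthw}, which is the endpoint of our range.

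The algorithm is an instance of mirror descent \cite{hsf}. In our notation, the usual analysis gives $g_N\le N^{-1}\sum_{t<N}\eps_t$. Chizat \cite{chi} used bounds of this type to obtain $O(\log N/N)$ for multiplicative updates of measures on a manifold. Such a bound cannot decay faster than $1/N$, and it gives no lower bound for a given channel.

The model for our results is the direct, converse and saturation theory of linear inverse problems \cite{neu}; see \cite{brh} for upper bounds on Bregman iterations with a quadratic residual. There the residual is measured by a Hilbert norm. The triangle condition is our substitute for that norm. The closest earlier inequality is that of Polyanskiy and Wu \cite{pw}. Together with Marton's inequality \cite{mar}, it gives $D(Q^\ast\|Q)=O(\sqrt{nD(Q\|Q^\ast)})$ for $n$ uses of a positive memoryless channel. Theorem \ref{th:tri} improves this to $O(D(Q\|Q^\ast))$.

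\section{Channel and channel capacity}
Let ${\cal X}$ and ${\cal Y}$ be standard Borel spaces. A channel $\Phi$ assigns an output distribution $P^x$ to each $x\in{\cal X}$. Throughout, logarithms are natural and we assume $\sup_{x,x'}D(P^x\|P^{x'})<\infty$. For an input distribution $\bl$, we write $\bl\Phi$ for its output distribution and $I(\bl)$ for the mutual information. We put $C=\sup_{\bl}I(\bl)$ and $G(\bl)=C-I(\bl)$. For any distribution $Q$ on ${\cal Y}$,
\begin{align}
\int D(P^x\|Q)\,d\bl(x)=I(\bl)+D(\bl\Phi\|Q).\label{eq:comp}
\end{align}
Since $C<\infty$, there is a unique $Q^\ast$ with $s(x)\equiv C-D(P^x\|Q^\ast)\ge0$ for all $x$ (Kemperman \cite{kem}). By (\ref{eq:comp}),
\begin{align}
G(\bl)=\int s\,d\bl+D(\bl\Phi\|Q^\ast).\label{eq:gap}
\end{align}
In particular, $Q^\ast$ is a limit of output distributions in total variation.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. These constants never depend on the iteration number or on a variable input distribution.

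\section{Arimoto algorithm and the regularized problem}
\subsection{Arimoto algorithm}
Let $\bl^0$ be any input distribution, and put $Q^N=\bl^N\Phi$. The algorithm is
\begin{align*}
d\bl^{N+1}(x)=\exp\{D(P^x\|Q^N)-c_N\}\,d\bl^N(x),\quad N=0,1,\cdots,
\end{align*}
where $c_N$ is the normalizing constant. We define $g_N=G(\bl^N)$ and $e_N=C-c_N$.

\begin{lemma}[cf.\ \cite{ari}]
We have $g_{N+1}\le e_N\le g_N$. If $D(\bl\|\bl^0)<\infty$, then
\begin{align}
D(\bl\|\bl^0)+NG(\bl)=D(\bl\|\bl^N)+\sum_{t<N}\{e_t+D(\bl\Phi\|Q^t)\}.\label{eq:id}
\end{align}
\end{lemma}
\pf By (\ref{eq:comp}), $\int\log(d\bl^{t+1}/d\bl^t)\,d\bl=e_t-G(\bl)+D(\bl\Phi\|Q^t)$. Summing over $t$ gives (\ref{eq:id}). Taking $\bl=\bl^{t+1}$ and using the data processing inequality gives $e_t\ge g_{t+1}$. Jensen's inequality gives $c_t\ge I(\bl^t)$.\qed

\subsection{Regularized problem}
Let us define
\begin{align}
R(N)=\inf_{\bl}\{D(\bl\|\bl^0)+NG(\bl)\},\qquad\eps_N=R(N+1)-R(N).\label{eq:R}
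\end{align}
The function $R$ is concave and nondecreasing with $R(0)=0$, hence $g_0\ge\eps_0\ge\eps_1\ge\cdots\ge0$. When minimizers exist, $\eps_N$ lies between the values of $G$ at the minimizers for $N+1$ and for $N$.

\subsection{Triangle condition}
We say that $\Phi$ satisfies the {\it triangle condition} with constant $K\ge1$ if, for all output distributions $Q=\bl\Phi$ and $Q'=\bl'\Phi$,
\begin{align}
\left|\sqrt{D(Q'\|Q)}-\sqrt{D(Q^\ast\|Q)}\right|\le K\sqrt{D(Q'\|Q^\ast)}.\label{eq:T}
\end{align}
Taking $Q'=Q=Q^t$ and using (\ref{eq:gap}), we then have
\begin{align}
D(Q^\ast\|Q^t)\le K^2g_t.\label{eq:rev}
\end{align}
An {\it $\eta$-chain} is a Markov chain on a finite alphabet, possibly inhomogeneous, whose initial and transition probabilities are all at least $\eta>0$.

\begin{theorem}\label{th:tri}
The triangle condition holds in the following cases.
\begin{itemize}
\item[\rm(i)] The likelihood ratios are bounded, i.e., $P^x\le\Lambda P^{x'}$ for all $x,x'$. We can take $K=3\sqrt{2+\log\Lambda}$.
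\item[\rm(ii)] ${\cal X}=[-A,A]$ and $P^x={\cal N}(x,1)$. Here $K$ depends only on $A$.
\item[\rm(iii)] ${\cal X}$ is finite, and $Q^\ast$ and all $P^x$ are $\eta$-chains of length $n$. Here $K$ depends only on $\eta$, and not on $n$.
\end{itemize}
\end{theorem}
\pf See Appendix \ref{ap:tri}.\qed

\section{On convergence speed}
\subsection{Direct and converse inequalities}
We will use a form of Hardy's inequality. For $0\le\beta<p<1$ and $b_t\ge0$,
\begin{align}
\sum_{N\ge1}N^\beta\Big(\frac1N\sum_{t<N}b_t\Big)^2\le\frac{1+(p-\beta)^{-1}}{1-p}\sum_{t\ge0}(t+1)^\beta b_t^2.\label{eq:hardy}
\end{align}
To see this, use $(\sum_{t<N}b_t)^2\le(1-p)^{-1}N^{1-p}\sum_{t<N}(t+1)^pb_t^2$ and sum first over $N>t$. For $\beta\le1/4$ and $p=1/2$, the constant is at most $10$.

Let us define
\begin{align*}
v_N=\frac1N\sum_{t<N}\sqrt{g_t},\qquad S_N=\sum_{t<N}\{e_t+D(Q^\ast\|Q^t)\}.
\end{align*}

\begin{theorem}\label{th:main}
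Assume $(\ref{eq:T})$ and put $\gamma=1/(120K^2)$. For every $\bl^0$ and every $N\ge1$,
\begin{align}
g_N&\le3\,\frac{\sum_{t<N}(t+1)^\gamma\eps_t}{\sum_{t<N}(t+1)^\gamma},\label{eq:direct}\\
\eps_{3N}&\le6K^4v_N^2,\label{eq:converse}\\
|S_N-R(2N)|&\le5K^4Nv_N^2.\label{eq:sum}
\end{align}
\end{theorem}
\pf Substituting $\bl=\bl^N$ into (\ref{eq:id}), we have
\begin{align}
R(N)\le D(\bl^N\|\bl^0)+Ng_N=\sum_{t<N}\{e_t+D(Q^N\|Q^t)\}.\label{eq:self}
\end{align}
By (\ref{eq:T}) and (\ref{eq:rev}), $D(Q^N\|Q^t)\le D(Q^\ast\|Q^t)+2K^2\sqrt{g_tg_N}+K^2g_N$. Since $g_N\le v_N^2$,
\begin{align*}
R(2N)\le R(3N)\le D(\bl^N\|\bl^0)+3Ng_N\le S_N+5K^2Nv_N^2.
\end{align*}
Similarly, $D(\bl\Phi\|Q^t)\ge D(Q^\ast\|Q^t)-2K^2\sqrt{g_tG(\bl)}$ for every $\bl$. Thus by (\ref{eq:id}),
\begin{align*}
D(\bl\|\bl^0)+2NG(\bl)\ge S_N+N\{G(\bl)-2K^2v_N\sqrt{G(\bl)}\}\ge S_N-K^4Nv_N^2,
\end{align*}
so $R(2N)\ge S_N-K^4Nv_N^2$. These bounds give (\ref{eq:sum}). They also give (\ref{eq:converse}), because $N\eps_{3N}\le R(3N)-R(2N)$.

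Next, we prove (\ref{eq:direct}) for $g_M$. Fix $\delta>0$ and choose $\bl$ with $D(\bl\|\bl^0)+MG(\bl)\le R(M)+\delta$. Write $G=G(\bl)$. Using $\bl$ in $R(M-1)$ shows $G\le\eps_{M-1}+\delta$. Put
\begin{align*}
a_t=e_t+D(\bl\Phi\|Q^t),\qquad u_N=\frac1N\sum_{t<N}\sqrt{a_t}\ \ge\sqrt{g_N}.
\end{align*}
By (\ref{eq:id}), $\sum_{t<M}a_t\le R(M)+\delta$. Two applications of (\ref{eq:T}) give
\begin{align*}
e_t+D(Q^N\|Q^t)\le\{\sqrt{a_t}+K(u_N+\sqrt G)\}^2.
\end{align*}
Hence $R(N)\le\sum_{t<N}a_t+6K^2N(u_N^2+G)$ by (\ref{eq:self}). Subtracting, we obtain
\begin{align}
\sum_{N\le t<M}a_t\le\sum_{N\le t<M}\eps_t+\delta+6K^2N(u_N^2+G),\quad0\le N<M,\label{eq:tail}
\end{align}
where the last term is $0$ for $N=0$.

Put $V=\sum_{t<M}(t+1)^\gamma a_t$ and $W=\sum_{t<M}(t+1)^\gamma\eps_t$. Multiply (\ref{eq:tail}) by $w_N=(N+1)^\gamma-N^\gamma$ and sum over $N<M$. By $Nw_N\le\gamma N^\gamma$ and (\ref{eq:hardy}),
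\begin{align*}
V\le W+\delta M^\gamma+6K^2\gamma\,(10V+W+\delta M^{1+\gamma}).
\end{align*}
Since $6K^2\gamma=1/20$, we have $V\le3W+3\delta M^{1+\gamma}$. Finally, $a_t\ge g_M$ for $t<M$, and we let $\delta\to0$.\qed

\subsection{Characterization of slow convergence}
For bounded likelihood ratios, the small exponent $\gamma$ can be replaced by any exponent below $1$.

\begin{lemma}\label{le:full}
Suppose that the likelihood ratios are bounded and $\sum_t\eps_t<\infty$. For each $0<\beta<1$, with a constant depending on $\Phi$, $\bl^0$ and $\beta$,
\begin{align}
g_N\lesssim N^{-1-\beta}\Big(1+\sum_{t\ge0}\min(t+1,N)^\beta\eps_t\Big).\label{eq:full}
\end{align}
\end{lemma}
\pf See Appendix \ref{ap:full}.\qed

\begin{theorem}\label{th:char}
Suppose either that the likelihood ratios are bounded and $0<\alpha<2$, or that $(\ref{eq:T})$ holds and $0<\alpha<1+\gamma$. Then for every $\bl^0$,
\begin{align}
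g_N=O(N^{-\alpha})&\Longleftrightarrow\eps_N=O(N^{-\alpha}),\label{eq:O}\\
g_N\asymp N^{-\alpha}&\Longleftrightarrow\eps_N\asymp N^{-\alpha}.\label{eq:Theta}
\end{align}
\end{theorem}
\pf If $g_N=O(N^{-\alpha})$, then $v_N=O(N^{-\alpha/2})$, and (\ref{eq:converse}) gives $\eps_N=O(N^{-\alpha})$. For the opposite implication, use (\ref{eq:direct}) if $\alpha<1+\gamma$, and put $\beta=\gamma$. Otherwise use (\ref{eq:full}) with $\alpha-1<\beta<1$. This proves (\ref{eq:O}).

For (\ref{eq:Theta}), we may assume both upper bounds. Suppose $\eps_N\gtrsim N^{-\alpha}$. For a positive integer $L$, (\ref{eq:converse}) gives
\begin{align*}
(LN)^{-\alpha/2}\lesssim v_{LN}\le v_N/L+\sqrt{g_N}.
\end{align*}
Since $\alpha<2$, a large fixed $L$ yields $g_N\gtrsim N^{-\alpha}$.

Conversely, suppose $g_N\gtrsim N^{-\alpha}$, and consider whichever of (\ref{eq:direct}) and (\ref{eq:full}) was used above. As $N\to\infty$, the terms with $t<N/L$ contribute $O(L^{\alpha-1-\beta}N^{-\alpha})$. Terms with $t>LN$ occur only in (\ref{eq:full}), where $\alpha>1$, and contribute $O(L^{1-\alpha}N^{-\alpha})$. The rest is $O(L\eps_{\lfloor N/L\rfloor})+o(N^{-\alpha})$. A large fixed $L$ yields $\eps_{\lfloor N/L\rfloor}\gtrsim N^{-\alpha}$.\qed

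\begin{remark}
\rm The equivalence (\ref{eq:Theta}) fails at $\alpha=2$. Take a binary symmetric channel with crossover probability in $(0,1/2)$ and a positive nonuniform $\bl^0$. Then $g_N$ decays exponentially \cite{ari}. At the uniform distribution, $G$ has a nondegenerate minimum and $D(\cdot\|\bl^0)$ has a nonzero derivative. Hence the minimizer in (\ref{eq:R}) is at distance $\asymp1/N$ from it, and $\eps_N\asymp N^{-2}$.
\end{remark}

\section{Convergence speed for the peak-limited Gaussian channel}
Let ${\cal X}=[-A,A]$ and $Y=X+Z$ with $Z\sim{\cal N}(0,1)$, and let $\bl^0$ be uniform. By Smith \cite{smi}, the capacity achieving distribution $\bl^\ast$ is unique and has finitely many mass points $x_k$, with masses $\lambda^\ast_k>0$. The function $s$ is smooth, and $s(x_k)=0$ by (\ref{eq:gap}).

\begin{theorem}\label{th:gauss}
For every $A>0$, we have $g_N\asymp1/N$. If $s''(x_k)>0$ at all interior mass points, then
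\begin{align*}
\lim_{N\to\infty}Ng_N=\frac{1+p}2,\qquad p=\bl^\ast(\{-A,A\}).
\end{align*}
\end{theorem}
\pf Let $\hat x(y)$ be the posterior mean under $\bl^\ast$. Then $s'(x)=\E\,\hat x(x+Z)-x$ and $|\hat x|<A$, so $s'(\pm A)\ne0$. Put $\kappa_k=1$ if $|x_k|=A$. At an interior mass point, put $\kappa_k=1/2$ if $s''(x_k)>0$, and $\kappa_k=1/4$ otherwise. In the last case $s(x)=O((x-x_k)^4)$, since $s\ge0$. With $\kappa=\sum_k\lambda^\ast_k\kappa_k$, we first show
\begin{align}
R(N)=\kappa\log N+O(1).\label{eq:log}
\end{align}

For the upper bound, spread each mass $\lambda^\ast_k$ uniformly over $\{x\in{\cal X}:|x-x_k|\le N^{-\kappa_k}\}$. The resulting $\bl$ has $D(\bl\|\bl^0)=\kappa\log N+O(1)$ and $\int s\,d\bl=O(1/N)$. The $\chi^2$-divergence of the $k$th output component from $P^{x_k}$ is $\E e^{\xi\xi'}-1$, where $\xi,\xi'$ are independent displacements from $x_k$. For large $N$, this is $O(N^{-2})$ at an endpoint and $O(N^{-4\kappa_k})$ at an interior point. By convexity and (\ref{eq:gap}), $G(\bl)=O(1/N)$.

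For the lower bound, put $\pi_k(x)=1-\cos((x-x_k)/A)$ and
\begin{align*}
T=\prod_k\pi_k,\qquad T_k=\prod_{l\ne k}\frac{\pi_l}{\pi_l(x_k)},\qquad U=\log N\sum_k\kappa_kT_k-Ns-\sqrt N\,T.
\end{align*}
We have $T(x)\gtrsim\min_k|x-x_k|^2$ on ${\cal X}$. A trigonometric polynomial $f$ equals $\E\tilde f(x+Z)$ for a bounded $\tilde f$, so Pinsker's inequality gives
\begin{align}
\Big|\int f\,d(\bl-\bl^\ast)\Big|\lesssim\sqrt{G(\bl)},\qquad f=T,\ T_k.\label{eq:trig}
\end{align}
Therefore $\int U\,d\bl\ge\kappa\log N-2NG(\bl)-O(1)$.

Take small fixed disjoint neighborhoods $V_k$ of the points $x_k$ in ${\cal X}$. Outside them, $U\le O(\log N)-c\sqrt N$ with $c>0$. On $V_k$, with $z=|x-x_k|$,
\begin{align*}
U\le\kappa_k\log N+O(z\log N)-c\,(zN^{\kappa_k})^j,
\end{align*}
where $j=1$ at an endpoint and $j=2$ otherwise. Hence $\int e^Ud\bl^0=O(1)$. The inequality $D(\bl\|\bl^0)\ge\int U\,d\bl-\log\int e^Ud\bl^0$ now gives $R(2N)\ge\kappa\log N-O(1)$, which proves (\ref{eq:log}).

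By concavity, (\ref{eq:log}) implies $\eps_N\asymp1/N$. Theorems \ref{th:tri} and \ref{th:char} give $g_N\asymp1/N$. Then $Nv_N^2=O(1)$, and by (\ref{eq:sum}),
\begin{align}
\sum_{t=1}^Ng_t\le S_N=\kappa\log N+O(1).\label{eq:cum}
\end{align}

Now suppose that all interior mass points are nondegenerate, so that $\kappa=(1+p)/2$. The density of $\bl^N$ is proportional to $e^{-Ns+u}$, where $u(x)=-\sum_{t<N}\E\psi_t(x+Z)$ and $\psi_t=\log(dQ^t/dQ^\ast)$. By (\ref{eq:gm}) in Appendix \ref{ap:tri}, $\|\psi_t\|_{L^2(Q^\ast)}\lesssim\sqrt{g_t}$. Differentiating the Gaussian kernel and using the Cauchy-Schwarz inequality, we have $|u'|+|u''|\lesssim\sqrt N$ on ${\cal X}$.

At an interior mass point, put $\zeta=(x-x_k)\sqrt{Ns''(x_k)}$. Relative to its value at $x_k$, the log density on $V_k$ is
\begin{align*}
-\zeta^2/2+\omega\zeta+O(N^{-1/2}(1+|\zeta|^3)),\qquad\omega=O(1),
\end{align*}
and it is at most $-\zeta^2/4+O(|\zeta|)$. Truncating at $|\zeta|=\log^2N$, we see that the conditional mean of $Ns$ on $V_k$ is $(1+\omega^2)/2+O(N^{-1/4})$. At an endpoint, put $\zeta=N|s'(x_k)(x-x_k)|$. The log density is $-\zeta+O(N^{-1/2}(\zeta+\zeta^2))$, and is at most $-\zeta/4$ for large $N$. So the conditional mean is $1+O(N^{-1/4})$.

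Further, $|T_k-1_{V_k}|\lesssim\sqrt T$, so (\ref{eq:trig}) gives $\bl^N(V_k)=\lambda^\ast_k+O(N^{-1/4})$. Consequently,
\begin{align*}
g_N\ge\int s\,d\bl^N\ge\kappa/N-O(N^{-5/4}).
\end{align*}
With (\ref{eq:cum}), this shows $\sum_t|g_t-\kappa/t|<\infty$. Hence $\sum_{N<t\le LN}g_t\to\kappa\log L$ for every $L>1$. Since $g_t$ is nonincreasing, letting $L\to1$ gives $Ng_N\to\kappa$.\qed

\section{Convergence speed for a channel with memory}\label{se:post}
Fix $0<\theta<1$ and let $\rho>0$ be small. For $x,y\in\{\pm1\}^n$ and $y_0=1$, consider
\begin{align*}
P^x(y)=\prod_{i=1}^n\frac{1+y_i(\rho x_i+\theta y_{i-1})}2.
\end{align*}
This is the block channel of the binary POST channel of Permuter, Asnani and Weissman \cite{paw}. Let $\bl^0$ be uniform. In this section and in Appendix \ref{ap:post}, the constants in $\lesssim$ depend only on $\theta$.

\begin{theorem}\label{th:post}
There are $\rho_0,k_1,k_2>0$, depending only on $\theta$, such that the following holds for $0<\rho<\rho_0$. For every $n$, the channel matrix is invertible and the capacity achieving distribution is positive. For all $n,N\ge1$,
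\begin{align*}
g_N/n\lesssim N^{-1-k_1/\log(1/\rho)}.
\end{align*}
However, $\limsup_{n\to\infty}g_N/n$ is not $O(N^{-\alpha})$ for any $\alpha>1+k_2/\log(1/\rho)$.
\end{theorem}

\subsection{Capacity achieving distribution}
The optimal input and output were found in \cite{paw}. We derive them in the form that we need. Define $q$ by
\begin{align*}
{\rm artanh}\,q=\frac1{2\rho}\int_{\theta-\rho}^{\theta+\rho}{\rm artanh}\,r\,dr,
\end{align*}
and put $Q^\ast(y)=\prod_i(1+qy_iy_{i-1})/2$. The two laws on $\{\pm1\}$ with means $\theta\pm\rho$ have equal divergence from the law with mean $q$. Hence $D(P^x\|Q^\ast)$ does not depend on $x$.

Put $\hat x_i=(y_i-\theta y_{i-1})/\rho$ and $\Psi(y,x)=\prod_i(1+x_i\hat x_i)/2$. Then
\begin{align*}
\sum_x\Psi(y,x)P^x(y')=\prod_i\frac{1+y'_i(y_i+\theta y'_{i-1}-\theta y_{i-1})}2=1_{\{y=y'\}},
\end{align*}
so $\Psi=\Phi^{-1}$. In particular, for every $\bl$ and every set $S$ of positions,
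\begin{align}
\E_{\bl}\prod_{i\in S}x_i=\E_{\bl\Phi}\prod_{i\in S}\hat x_i.\label{eq:mom}
\end{align}
Under $Q^\ast$, put $Z_i=\E\prod_{j\le i}(1+x_j\hat x_j)$ and $Z'_i=\E\,y_i\prod_{j\le i}(1+x_j\hat x_j)$. Conditioning on the past gives
\begin{align*}
Z_i=Z_{i-1}+x_i\frac{q-\theta}\rho Z'_{i-1},\qquad Z'_i=qZ'_{i-1}+x_i\frac{1-\theta q}\rho Z_{i-1}.
\end{align*}
Define $b=(q-\theta)(1-\theta q)/\rho^2$, and
\begin{align*}
F_{\pm}(\mu)=\frac{q\mu\pm b}{1\pm\mu},\qquad L_\mu(x)=\prod_i\frac{1+x_i\mu_i}2,\quad\mu_1=\mu,\ \mu_{i+1}=F_{x_i}(\mu_i).
\end{align*}
Then $\bl^\ast\equiv Q^\ast\Psi=L_{(q-\theta)/\rho}$. Since the recursion for $(Z_i,Z'_i)$ is linear, $L_\mu(x)$ is affine in $\mu$.

As $\rho\to0$, we have $q=\theta+\rho^2\theta/(3(1-\theta^2))+O(\rho^4)$, so $b\to\theta/3$. In this limit, $F_\pm$ maps $J=[-3^{-1/2},3^{-1/2}]$ onto $\theta J$. Fix $\theta<\theta_1<\theta_2<1$. For small $\rho$, we have $F_\pm(J)\subset\theta_1J$ and $(q-\theta)/\rho\in\theta_1J$. Thus $\bl^\ast$ is positive. It is the unique capacity achieving distribution, and $s=0$.

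For a word $w$, let $F_w$ be the composition of the maps along $w$. The M\"obius maps $F_\pm$ send the complex disc with diameter $J$ into the disc with diameter $\theta_1J$. By the Schwarz-Pick lemma, there is $\tau=\tau(\theta)\in(0,1)$ with
\begin{align}
|F_w(\mu)-F_w(\mu')|\lesssim\tau^{|w|},\qquad\mu,\mu'\in J.\label{eq:contr}
\end{align}

\subsection{Evaluation of the regularized problem}
Let $H$ denote the entropy. By compactness, $R(N)\to D(\bl^\ast\|\bl^0)$, so
\begin{align*}
\Omega_N\equiv\sum_{t\ge N}\eps_t=\max_{\bl}\{H(\bl)-H(\bl^\ast)-NG(\bl)\}.
\end{align*}

\begin{lemma}\label{le:up}
For small $\rho$, $\Omega_N/n\lesssim N^{-k_1/\log(1/\rho)}$ with $k_1=\frac18\log(1/\tau)$.
\end{lemma}
\pf Since $D(\bl\|\bl^\ast)\ge0$,
\begin{align*}
H(\bl)-H(\bl^\ast)\le\sum_i(\E_{\bl^\ast}-\E_{\bl})\log(1+x_i\mu_i).
\end{align*}
By (\ref{eq:contr}), each logarithm is within $O(\tau^k)$ of a bounded function of the last $k$ letters. Expand this function in monomials and use (\ref{eq:mom}). Its mean equals the mean of a function of $k+1$ consecutive outputs, of size $O((4/\rho)^k)$.

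Couple $Y\sim\bl\Phi$ and $Y'\sim Q^\ast$ by successive maximal couplings, as in \cite{mar}. Let $\delta_i$ be the terms in the chain rule for $D(\bl\Phi\|Q^\ast)=G(\bl)$. Then $\Pr(Y_i\ne Y'_i)\le q\Pr(Y_{i-1}\ne Y'_{i-1})+\sqrt{\delta_i/2}$, so $\sum_i\Pr(Y_i\ne Y'_i)\lesssim\sqrt{nG(\bl)}$. For $\rho\le1/8$, we obtain
\begin{align*}
H(\bl)-H(\bl^\ast)\lesssim n\tau^k+\rho^{-2k}\sqrt{nG(\bl)}.
\end{align*}
Hence $\Omega_N/n\lesssim\tau^k+\rho^{-4k}/N$. Take $k=\lfloor\log N/(8\log(1/\rho))\rfloor$.\qed

\begin{lemma}\label{le:low}
There is $k_2=k_2(\theta)>0$ such that, for small $\rho$ and $N\ge2$,
\begin{align*}
\liminf_{n\to\infty}\Omega_N/n\gtrsim N^{-k_2/\log(1/\rho)}.
\end{align*}
\end{lemma}
\pf See Appendix \ref{ap:post}.\qed

\noindent{\bf Proof of Theorem \ref{th:post}:} For $\rho\le(1-\theta)/2$, Theorem \ref{th:tri} (iii) applies with $\eta=(1-\theta)/4$. Thus $\gamma$ depends only on $\theta$. Take $\rho_0$ so small that $\max(k_1,k_2)/\log(1/\rho_0)\le\gamma/2$. The upper bound follows from $\eps_0\le n\log2$, $\eps_{2N}\le\Omega_N/N$, Lemma \ref{le:up} and (\ref{eq:direct}).

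Suppose $\limsup_ng_N/n=O(N^{-\alpha})$. It suffices to consider $1<\alpha<2$. By (\ref{eq:converse}), $\limsup_n\eps_N/n=O(N^{-\alpha})$. Write $\Omega_N=\sum_{N\le t<M}\eps_t+\Omega_M$. Letting $n\to\infty$ and then $M\to\infty$, and using Lemma \ref{le:up}, we have $\limsup_n\Omega_N/n=O(N^{1-\alpha})$. Lemma \ref{le:low} then gives $\alpha\le1+k_2/\log(1/\rho)$.\qed

\section{Conclusion}
We showed that, under the triangle condition, the error of the Arimoto algorithm and the loss of the entropy regularized problem bound each other. For bounded likelihood ratios, this characterizes every power law slower than $N^{-2}$. Faster convergence, including the distinction between types I and II on a fixed finite channel, still requires a local analysis such as that of \cite{ntw}. We obtained the exact order on the peak-limited Gaussian channel, and an exponent close to $1$ on a channel with memory that has only type I indices. It remains open whether the triangle condition alone gives the range $\alpha<2$, and whether Theorem \ref{th:tri} (iii) holds without the Markov assumption on $Q^\ast$.

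\appendix
\section{Proof of Theorem \ref{th:tri}}\label{ap:tri}
\subsection{Cases (i) and (ii)}
Put $\psi=\log(dQ/dQ^\ast)$, $f=dQ'/dQ^\ast$, $D=D(Q^\ast\|Q)$ and $D'=D(Q'\|Q^\ast)$. Norms, inner products and expectations refer to $Q^\ast$. We have
\begin{align}
D(Q'\|Q)-D=D'-\langle f-1,\psi\rangle.\label{eq:three}
\end{align}
It suffices to bound the absolute value of (\ref{eq:three}) by $2K_0\sqrt{DD'}+K_0^2D'$. Indeed, this gives $\sqrt{D(Q'\|Q)}\le\sqrt D+K_0\sqrt{D'}$ and $(\sqrt D-K_0\sqrt{D'})^2\le D(Q'\|Q)+2K_0^2D'$, hence (\ref{eq:T}) with $K=3K_0$. We will use that the squared Hellinger distance is at most the divergence in either order.

In case (i), $|\psi|\le\log\Lambda$. Thus $\psi^2\le(2+\log\Lambda)(e^\psi-1-\psi)$, and $\|\psi\|^2\le(2+\log\Lambda)D$. Writing $f-1=(\sqrt f-1)^2+2(\sqrt f-1)$, we have
\begin{align*}
|\langle f-1,\psi\rangle|\le D'\log\Lambda+2\|\psi\|\sqrt{D'}.
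\end{align*}
So we can take $K_0^2=2+\log\Lambda$.

In case (ii), by the Cauchy-Schwarz inequality it suffices to prove, for every output $Q$,
\begin{align}
\E(e^{|\psi|}-1)^2\lesssim\E\min(\psi^2,1)\lesssim\min\{D(Q\|Q^\ast),D(Q^\ast\|Q)\}.\label{eq:gm}
\end{align}
Comparisons of this kind for Gaussian mixtures are due to Jia, Polyanskiy and Wu \cite{jpw}; we include a short argument. The second inequality follows from the Hellinger bound. The first is clear on $\{|\psi|\le2\}$.

The logarithmic derivative of any output density lies in $[-A-y,A-y]$. Hence $\psi$ is $2A$-Lipschitz. Also $|\psi(0)|\le A^2/2$. Let $q^\ast$ be the density of $Q^\ast$, and let $r$ be the first $y\ge0$ with $|\psi(y)|\ge2$, if there is one. On $[r-1/(2A),r]$ we have $|\psi|\ge1$ and $q^\ast\gtrsim q^\ast(r)$, so $\E\min(\psi^2,1)\gtrsim q^\ast(r)$. For $z\ge0$,
\begin{align*}
q^\ast(r+z)\le q^\ast(r)e^{Az-z^2/2},\qquad|\psi(r+z)|\le2+A^2/2+2Az.
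\end{align*}
Thus $[r,\infty)$ contributes $O(q^\ast(r))$ to the left side of (\ref{eq:gm}). The negative half line is treated in the same way.

\subsection{A product reference distribution}
Call a positive distribution on a finite product set {\it $\Lambda$-smooth} if changing one coordinate changes the probability by a factor of at most $\Lambda$. Mixtures preserve this property. The next proof applies Marton's coupling \cite{mar} while keeping the hidden input fixed. It is a discrete analogue of adding an adapted drift in the representation of relative entropy on Wiener space \cite{leh}.

\begin{lemma}\label{le:prod}
Let each coordinate take at most $m$ values. Let $Q^\circ$ be a $\Lambda$-smooth product distribution, let $Q=\sum_x\lambda_x\bigotimes_iw^x_i$ be a mixture of $\Lambda$-smooth product distributions, and let $Q'$ be $\Lambda$-smooth. With $\eta_0=1/(m\Lambda^3)$,
\begin{align*}
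\left|\sqrt{D(Q'\|Q)}-\sqrt{D(Q^\circ\|Q)}\right|\le2\eta_0^{-2}\sqrt{D(Q'\|Q^\circ)}.
\end{align*}
\end{lemma}
\pf Let $(\nu,\nu')$ be $(Q^\circ,Q')$ or $(Q',Q^\circ)$. Draw $Y\sim\nu$, and draw $X$ from the posterior distribution of the mixture given $Y$. Let $p_i$ be the law of $Y_i$ given $(X,Y^{i-1})$. The chain rule gives
\begin{align}
D(\nu\|Q)=D(P_X\|\bl)+\sum_i\E D(p_i\|w^X_i).\label{eq:ch1}
\end{align}
The law of $Y$ given $X=x$ is proportional to $\nu\cdot\bigotimes_iw^x_i/Q$, which is $\Lambda^3$-smooth. Hence all entries of $p_i$ are at least $\eta_0$.

We generate $Y'$ successively. Let $T_i$ be the transition matrix of a maximal coupling from $\nu(\cdot|Y^{i-1})$ to $\nu'(\cdot|Y'^{\,i-1})$, and let $\Delta_i$ be the total variation distance of these laws. Draw $Y'_i$ from $T_i(Y_i,\cdot)$ with fresh randomness.

Given $Y^{i-1}$, the word $Y'^{\,i-1}$ is independent of $(X,Y_i)$. It follows that $Y'\sim\nu'$, and that $Y'_i$ has law $p'_i=p_iT_i$ given $(X,Y^{i-1},Y'^{\,i-1})$. By data processing, the chain rule and convexity,
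\begin{align}
D(\nu'\|Q)\le D(P_X\|\bl)+\sum_i\E D(p'_i\|w^X_i).\label{eq:ch2}
\end{align}
Since $\nu(\cdot|Y^{i-1})\ge\eta_0$, we have $\|p'_i-p_i\|_1\le2\Delta_i/\eta_0$. One of the two laws defining $\Delta_i$ is a marginal of $Q^\circ$. The other is a conditional law of $Q'$ along a path with distribution $Q'$. Pinsker's inequality therefore gives $\sum_i\E\Delta_i^2\le D(Q'\|Q^\circ)$, in both orders.

For probability vectors $p,w\ge\eta_0$ and any $p'$,
\begin{align*}
D(p'\|w)&=D(p\|w)+\sum(p'-p)\log\frac pw+D(p'\|p)\\
&\le\Big(\sqrt{D(p\|w)}+\|p'-p\|_1/\eta_0\Big)^2.
\end{align*}
Here we used $|\log(p/w)|\le\|p-w\|_\infty/\eta_0\le\sqrt{D(p\|w)}/\eta_0$ and $D(p'\|p)\le\|p'-p\|_1^2/\eta_0$. Applying Minkowski's inequality to (\ref{eq:ch1}) and (\ref{eq:ch2}), we obtain $\sqrt{D(\nu'\|Q)}\le\sqrt{D(\nu\|Q)}+2\eta_0^{-2}\sqrt{D(Q'\|Q^\circ)}$.\qed

\subsection{Case (iii)}
Put $L=\lceil8\eta^{-3}\rceil$. We first show that for every distribution $\nu$, there is a residue class $S$ of positions modulo $L$ whose marginals satisfy
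\begin{align}
D(\nu_S\|Q^\ast_S)\le\tfrac14D(\nu\|Q^\ast).\label{eq:quarter}
\end{align}
Let $Y\sim\nu$, and put
\begin{align*}
r_i&=\|\nu(Y_i\in\cdot\,|Y^{i-1})-Q^\ast(Y_i\in\cdot\,|Y_{i-1})\|_1,\\
\bar r_i&=\|\nu(Y_i\in\cdot\,|Y^{i-L})-Q^\ast(Y_i\in\cdot\,|Y_{i-L})\|_1,
\end{align*}
where conditioning on nonpositive positions is omitted. The chain rule, convexity and the $\chi^2$ bound give $D(\nu_S\|Q^\ast_S)\le\eta^{-1}\sum_{i\in S}\E\bar r_i^2$. Each transition of $Q^\ast$ contracts the $\ell^1$ distance by $1-\eta$. Replacing the conditional laws of $\nu$ by these transitions one at a time, we have
\begin{align*}
\bar r_i\le\sum_{0\le d<\min(L,i)}(1-\eta)^d\,\E[r_{i-d}|Y^{i-L}].
\end{align*}
Hence $\sum_i\E\bar r_i^2\le\eta^{-2}\sum_i\E r_i^2\le2\eta^{-2}D(\nu\|Q^\ast)$. Averaging over the $L$ classes proves (\ref{eq:quarter}).

Now put $\nu_0=Q'$. If $\nu_j\ne Q^\ast$, choose a class $S_j$ as in (\ref{eq:quarter}) and define
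\begin{align*}
\nu_{j+1}(y)=\nu_j(y_{S_j})\,Q^\ast(y_{S_j^c}|y_{S_j}).
\end{align*}
Then $D(\nu_j\|Q^\ast)\le4^{-j}D(Q'\|Q^\ast)$. Consecutive classes are different, because repeating a class would leave the distribution unchanged.

All $\nu_j$ are $\eta^{-10}$-smooth. Indeed, $Q'$ and $Q^\ast$ are $\eta^{-2}$-smooth, and $f_j=\nu_j/Q^\ast$ satisfies $f_{j+1}=\E_{Q^\ast}[f_j|y_{S_j}]$. Changing one letter in $S_j$ changes this conditional law by a factor of at most $\eta^{-4}$. It changes $f_j$ by at most $\eta^{-4}$ if $j=0$. It does not change $f_j$ if $j\ge1$, since $f_j$ depends only on $y_{S_{j-1}}$.

Condition on $y_{S_j}$, and regard each gap of $S_j$ as one coordinate. Then $\nu_{j+1}$ is a product distribution and $Q$ is a mixture of product distributions. Lemma \ref{le:prod} applies with $m\le\eta^{-L}$ and $\Lambda=\eta^{-10L}$. Since $\nu_j$ and $\nu_{j+1}$ have the same marginal on $S_j$, the chain rule and Minkowski's inequality give
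\begin{align*}
\left|\sqrt{D(\nu_j\|Q)}-\sqrt{D(\nu_{j+1}\|Q)}\right|\le2\eta_0^{-2}\sqrt{D(\nu_j\|Q^\ast)}.
\end{align*}
Summing over $j$ proves (\ref{eq:T}) with $K=4\eta_0^{-2}$.\qed

\section{Proof of Lemma \ref{le:full}}\label{ap:full}
By (\ref{eq:id}), $\sum_te_t\le R(\infty)<\infty$, so $\sum_tg_t<\infty$. Then
\begin{align*}
Nv_N^2\le2N^{-1/2}\sum_{t<N}(t+1)^{1/2}g_t\to0,
\end{align*}
and (\ref{eq:sum}) gives $S_\infty=R(\infty)$.

Put $h_t=dQ^t/dQ^\ast-1$, $\psi_t=\log(1+h_t)$ and $\delta_t=\|h_t\|_\infty$. Applying (\ref{eq:self}) and (\ref{eq:T}) to the algorithm started at $\bl^N$, we have
\begin{align*}
D(\bl^M\|\bl^N)\le(1+4K^2)\sum_{t\ge N}g_t,\qquad M>N.
\end{align*}
Thus $\bl^N$ is a Cauchy sequence in total variation. Since $P^x\le\Lambda Q^\ast$ and $Q^M\to Q^\ast$, it follows that $\delta_N\to0$. Moreover $\Lambda^{-1}\le1+h_t\le\Lambda$, so in $L^2(Q^\ast)$,
\begin{align*}
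\|h_t\|\lesssim\sqrt{g_t},\qquad\|\psi_t-h_t\|\lesssim\delta_t\sqrt{g_t}.
\end{align*}

Put $a_t=e_t+D(Q^\ast\|Q^t)$ and $H_N=\sum_{t<N}h_t$. By $S_\infty=R(\infty)$, (\ref{eq:self}) and (\ref{eq:three}),
\begin{align}
\sum_{t\ge N}a_t\le\sum_{t\ge N}\eps_t+Ng_N-\langle h_N,H_N\rangle+O\Big(\sqrt{g_N}\sum_{t<N}\delta_t\sqrt{g_t}\Big).\label{eq:four}
\end{align}
Multiply by the decreasing weights $w_N=(N+1)^\beta-N^\beta$ and sum over $0\le N<M$. The left side becomes $V=\sum_t\min(t+1,M)^\beta a_t<\infty$. The first term on the right becomes $W=\sum_t\min(t+1,M)^\beta\eps_t$.

Since $g_N\le a_{N-1}$, we have $\sum_{N<M}N^\beta g_N\le V$. So the second term contributes at most $\beta V$. For the third term,
\begin{align*}
-2\langle h_N,H_N\rangle=\|H_N\|^2-\|H_{N+1}\|^2+\|h_N\|^2.
\end{align*}
By partial summation and $H_0=0$, its contribution is at most $\sum_N\|h_N\|^2=O(1)$. By the Cauchy-Schwarz inequality and (\ref{eq:hardy}), the last term contributes at most a constant times
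\begin{align*}
V^{1/2}\Big(\sum_{t<M}(t+1)^\beta\delta_t^2g_t\Big)^{1/2}.
\end{align*}
Because $\delta_t\to0$, this contribution is at most $(1-\beta)V/2+O(1)$, uniformly in $M$. Therefore $V\lesssim1+W$. Since $V\ge g_MM^{1+\beta}/2$, the lemma follows.\qed

\section{Proof of Lemma \ref{le:low}}\label{ap:post}
We will perturb $\bl^\ast$ by a signed measure which raises the entropy but annihilates polynomials of low degree. Such a perturbation is almost invisible at the output.

\medskip
\noindent{\it Step 1: a mixed difference.} Put $\Gamma(w)=F_w'(0)$. We have $F_w'(\mu)=\prod_i(q-b)(1+w_i\mu_i)^{-2}$. By (\ref{eq:contr}), $F_w'\asymp\Gamma(w)$ on $J$, and so $\Gamma(ww')\asymp\Gamma(w)\Gamma(w')$. For $\mu\in\theta_2J$ and any word $f$, possibly empty, we claim
\begin{align}
\Delta(w)\equiv\sum_{x,x'=\pm1}xx'\log L_\mu(x,w,x',f)\asymp\Gamma(w).\label{eq:mixed}
\end{align}
Write $L_{\mu'}(f)=L_0(f)(1+\xi\mu')$. Positivity on $J$ gives $|\xi|\le\sqrt3$. Put $A_\pm(\mu')=(1\pm\mu')(1+\xi F_\pm(\mu'))$ and $\Theta=\log(A_+/A_-)$. Then
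\begin{align*}
\Delta(w)=\Theta(F_w(F_+(\mu)))-\Theta(F_w(F_-(\mu))).
\end{align*}
By calculation,
\begin{align*}
\Theta'=\frac{2(1-qb\xi^2)}{A_+A_-},\qquad F_+(\mu)-F_-(\mu)=\frac{2(b-q\mu^2)}{1-\mu^2}.
\end{align*}
We have $A_\pm\asymp1$ on $J$. Since $q\to\theta$ and $b\to\theta/3$, both displayed quantities are $\asymp1$ for small $\rho$. This proves (\ref{eq:mixed}).

\medskip
\noindent{\it Step 2: the signed measure.} Let $w^0$ be an alternating word of length $\ell\ge2$, and let $w^1$ consist of $\ell$ letters $+1$. Start from $\mu_1=0$. Along $w^1$ we have $\mu_i\ge0$. Along $w^0$, the products $w^0_i\mu_i$ evolve by the map $-F_+$, which sends $[-b,0]$ into $[-b,-b(1-q)]$. Hence
\begin{align*}
\Gamma(w^1)/\Gamma(w^0)\le(1-b(1-q))^{2(\ell-1)}.
\end{align*}
For $d\ge1$ and $z\in\{0,1\}^{2d}$, let $w(z)=w^{z_1}\cdots w^{z_{2d}}$, and let $|z|$ be the Hamming weight. By Step 1, $\Delta(w(z))\le c^d(\Gamma(w^1)/\Gamma(w^0))^{|z|}\Delta(w(0))$ with $c=c(\theta)$. We can therefore fix $\ell=\ell(\theta)$ so that
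\begin{align}
0<\Delta(w(z))\le\tfrac12e^{-4d}\Delta(w(0))\qquad\mbox{if }|z|>d.\label{eq:small}
\end{align}

Let $U_j$ be the uniform distribution on $\{|z|=j\}$. The $U_j$-mean of a polynomial in $z$ of degree less than $d$ is a polynomial in $j$ of degree less than $d$; this is the symmetrization of Minsky and Papert \cite{mp}. Lagrange interpolation at $j=d+1,\cdots,2d$ thus gives numbers $l_j$ such that $\varsigma=U_0-\sum_jl_jU_j$ annihilates all these polynomials. They satisfy
\begin{align*}
\sum_j|l_j|\le\sum_j\frac{(2d)^{d-1}}{(j-d-1)!\,(2d-j)!}=\frac{(4d)^{d-1}}{(d-1)!}\le e^{4d}.
\end{align*}
By (\ref{eq:small}), $\sum_z\varsigma(z)\Delta(w(z))\ge\Delta(w(0))/2$.

Put $k=2d\ell+2$. On words $u$ of length $k$, let $\sigma(x,w(z),x')$ be a positive multiple of $-xx'\varsigma(z)$, and let $\sigma=0$ elsewhere. Normalize so that $\|\sigma\|_1=1$. Each letter of $w(z)$ is affine in $z$, so $\sigma$ annihilates polynomials in $u$ of degree less than $d$. Also $\Gamma(w)\ge((q-b)/4)^{|w|}$. Hence there is a large $B=B(\theta)$ such that, for all $\mu\in\theta_2J$ and all $u,f$,
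\begin{align}
-\sum_{u'}\sigma(u')\log L_\mu(u',f)\ge B^{-k},\quad L_\mu(u)\ge B^{-k},\quad\frac{L_{q^k\mu}(f)}{L_\mu(u,f)}\le B^k.\label{eq:B}
\end{align}

\medskip
\noindent{\it Step 3: the perturbation.} Put $\epsilon=B^{-3k}/2$, and modify $\lfloor n/k\rfloor$ consecutive blocks of length $k$ from left to right. Start with $\bl_0=\bl^\ast$. Suppose that under $\bl_{j-1}$, given the first $j-1$ blocks, the remaining letters have law $L_\mu$ for some $\mu\in\theta_2J$ depending on those blocks. We define $\bl_j$ by replacing this conditional law with
\begin{align*}
L_\mu(u,f)+\epsilon\,\sigma(u)L_{q^k\mu}(f),
\end{align*}
where $u$ is the $j$th block and $f$ is the rest. Here $L_{q^k\mu}$ is the marginal law of $f$, because $L_\mu$ is affine in $\mu$ and $\sum_\pm\frac{1\pm\mu}2F_\pm(\mu)=q\mu$.

By affinity again, the new law equals $(L_\mu(u)+\epsilon\sigma(u))L_{\mu'}(f)$ with $|\mu'-F_u(\mu)|\le2B^{-2k}$. For large $B$ we have $\mu'\in\theta_2J$, so the construction continues.

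By (\ref{eq:B}), $|\bl_j/\bl_{j-1}-1|\le\epsilon B^k$. Since $\sigma$ has total mass $0$, (\ref{eq:B}) also gives
\begin{align*}
H(\bl_j)-H(\bl_{j-1})&=-\sum(\bl_j-\bl_{j-1})\log\bl_{j-1}-D(\bl_j\|\bl_{j-1})\\
&\ge\epsilon B^{-k}-\epsilon^2B^{2k}=B^{-4k}/4.
\end{align*}

For fixed $y$, the probability $P^x(y)$ is a product of a factor independent of $u$ and a multilinear polynomial $W(u)\ge\eta^k$, where $\eta=(1-\theta)/4$. The coefficients of $W$ of degree $i$ are at most $\rho^i$ in absolute value. Hence $|\sum_u\sigma(u)W(u)|\le2^k\rho^d$. Taking $B\ge2/\eta$, we obtain $\bl_j\Phi\le(1+\rho^d)\bl_{j-1}\Phi$. Since $s=0$, this gives $G(\bl_j)\le j\rho^d$. Therefore
\begin{align*}
\Omega_N\ge\lfloor n/k\rfloor\,(B^{-4k}/4-N\rho^d).
\end{align*}
Choose $d=\lceil2\log N/\log(1/\rho)\rceil$. Since $k\le(2\ell+2)d$, for small $\rho$ we have $N\rho^d\le\rho^{d/2}\le B^{-4k}/8$. Thus
\begin{align*}
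\liminf_{n\to\infty}\Omega_N/n\ge B^{-4k}/(8k)\gtrsim N^{-k_2/\log(1/\rho)}
\end{align*}
for some $k_2=k_2(\theta)$.\qed

\end{document}
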